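# The Exact Worst-Case Cumulative Constraint Violation of Playing in the Current Feasible Set in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained online convex optimization is studied for *consistent* algorithms, whose action in $\mathcal X\subset\mathbb R^d$ always satisfies the constraints revealed so far. An area and perimeter argument of Balasundaram et al. (2026a) bounds the cumulative constraint violation (CCV) of any such algorithm by $O(T^{1/3})$ when $d=2$. In this paper, we find the worst case exactly. For every planar convex body $\mathcal X$ and $1$-Lipschitz constraints, it equals

$$(1+o(1))\,\Lambda(\mathcal X)^{2/3}\,T^{1/3},\qquad \Lambda(\mathcal X)=\frac12\int_{\mathcal X}\frac{dx}{\sqrt{\operatorname{dist}(x,\partial\mathcal X)}}.$$

The same functional gives the minimax CCV, with its leading constant, when the actions may be corrected by a total distance $B$. In particular, any consistent planar algorithm can be given CCV $O(T^{1/4})$ at the price of $O(\sqrt T)$ additional regret. In every dimension, we determine the worst case for all $\mathcal X$ and $T$ in terms of intrinsic volumes, up to a factor depending only on $d$.

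## 1 Introduction

Constrained online convex optimization (COCO) is a game of $T$ rounds. In round $t$, a learner picks $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$. It is then shown a convex loss $f_t$ and a convex constraint $g_t(x)\le0$. The actions that survive the first $t$ constraints form nested convex sets

$$S_0=\mathcal X,\qquad S_t=\{x\in S_{t-1}:g_t(x)\le0\}.$$

The learner is judged by

$$\mathrm{Regret}_{[1:T]}=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S_T}\sum_{t=1}^Tf_t(x),\qquad \mathrm{CCV}_{[1:T]}=\sum_{t=1}^T(g_t(x_t))^+.$$

We call an algorithm **consistent** if $x_t\in S_{t-1}$ for all $t$. A CCV bound that uses only consistency holds whatever the losses, the step sizes or the notion of regret.

### 1.1 Prior Work

**(A) COCO with time-varying constraints:** Sinha and Vaze (2024) obtained regret $O(\sqrt T)$ with CCV $O(\sqrt T\log T)$. Vaze and Sinha (2025) proposed the consistent algorithm OGD+Projection and proved that its regret is $O(\sqrt T)$. Its CCV is $O(\sqrt T)$ in every fixed dimension (Sarkar and Sinha, 2026). Sarkar and Chakrabartty (2026) reach these rates with polynomial dependence on $d$.

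The closest work is Balasundaram et al. (2026a). They bound the CCV of OGD+Projection for $d=2$ by about $3.54\,GDT^{1/3}$, where $G$ is the Lipschitz constant and $D$ is the diameter of $\mathcal X$. Their proof charges each violation to the area or the perimeter of $S_t$, and uses only consistency. They ask which quantities could take these roles for $d\ge3$.

Balasundaram et al. (2026b) prove the lower bound $\Omega(T^{(d-1)/(2d)})$ for OGD+Projection by cutting caps from concentric balls. Revealing one of their cuts per round already shows that some consistent algorithm has CCV $\Omega(T^{(d-1)/(d+1)})$ on a ball.

**(B) Convex geometry:** The Hausdorff distances along a nested sequence of convex sets need not be summable (Bolte et al., 2010; Argue et al., 2021). Intrinsic volumes and volumes of parallel bodies serve as potentials in contextual search (Paes Leme and Schneider, 2018; Liu et al., 2021).

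We borrow two further ideas. The union of all discs of a given radius in $\mathcal X$ solves constrained isoperimetric problems (Stredulinsky and Ziemer, 1997; Kawohl and Lachand-Robert, 2006), and these unions drive Section 3. Pairing a cap with its polar, as in Section 5, comes from polytope approximation (Arya et al., 2012; Arya and Mount, 2023).

| Reference | Setting | CCV |
|---|---|---|
| Balasundaram et al. (2026a) | any consistent algorithm, $d=2$ | at most $3.55\,GDT^{1/3}$ |
| Balasundaram et al. (2026b) | OGD+Projection on a ball | $\Omega(T^{(d-1)/(2d)})$ |
| **Theorem 5** | worst consistent algorithm, $d=2$ | $(1+o(1))\,G\Lambda^{2/3}T^{1/3}$ |
| **Theorem 11** | best correction with budget $B$, $d=2$ | $(1+o(1))\,G\max_{n\le T}(\Lambda^{2/3}n^{1/3}-nB/T)$ |
| **Theorem 15** | worst consistent algorithm, any $d$ | $\Theta_d\big(G\max_k(V_1V_k)^{\frac1{k+1}}T^{\frac{k-1}{k+1}}\big)$ |

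*Table 1: Here $\Lambda=\Lambda(\mathcal X)$, and $V_k$ is the $k$th intrinsic volume of $\mathcal X$.*

### 1.2 Main Question and Our Contribution

Area and perimeter together limit the violation of a consistent algorithm. *Which property of $\mathcal X$ actually determines it?*

For $d=2$ the answer is $\Lambda(\mathcal X)$, with no smoothness assumption on $\mathcal X$. It is not a function of area and perimeter. The upper bound trades area against perimeter at all exchange rates simultaneously. The matching adversary rounds the corners of $\mathcal X$ with arcs of growing radius, and then shrinks the inscribed disc.

We next find exactly how much of this violation can be removed by moving the actions slightly. Applied to OGD+Projection, our correction gives regret $O(\sqrt T)$ and CCV $O(T^{1/4})$, improving on the planar bound $O(T^{1/3})$ above.

For $d\ge3$, the complementary quantities are mean width and volume. The worst case has order $T^{(d-1)/(d+1)}$ for every convex body, so consistency alone beats $\sqrt T$ only when $d\le2$.

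Our lower bounds concern the class of consistent algorithms and their corrections. We do not claim that $T^{1/4}$ is optimal when small static regret is the only requirement.

## 2 COCO Problem

We make the usual assumptions.

**Assumption 1 (Convexity).** $\mathcal X$ is compact and convex with diameter $D$, and all $f_t,g_t$ are convex.

**Assumption 2 (Lipschitzness).** All $f_t,g_t$ are $G$-Lipschitz in the Euclidean norm.

**Assumption 3 (Feasibility).** $S_T\neq\varnothing$.

**Definition 4.** A *chain* is a sequence $\mathcal X=S_0\supseteq\dots\supseteq S_T$ of nonempty compact convex sets. Its *gaps* are $h_t=\max_{x\in S_{t-1}}\operatorname{dist}(x,S_t)$. Let $\Gamma_T(\mathcal X)$ be the supremum of $\sum_{t\le T}h_t$ over all chains. Let $N_\varepsilon(\mathcal X)$ be the largest $T$ for which some chain has all gaps at least $\varepsilon$.

A consistent algorithm has $(g_t(x_t))^+\le G\operatorname{dist}(x_t,S_t)\le Gh_t$. Equality holds when $g_t=G\operatorname{dist}(\cdot,S_t)$ and $x_t$ attains the gap. Hence **the worst-case CCV over consistent algorithms and inputs is exactly $G\,\Gamma_T(\mathcal X)$.**

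Write $\mathbb B$ for the unit ball, $\sigma_K$ for the support function of $K$, and $K_{-r}=\{x:x+r\mathbb B\subseteq K\}$. In the plane, $A$ denotes area, $P$ denotes perimeter (twice the length for a segment, zero for $\varnothing$), and $u(\theta)=(\cos\theta,\sin\theta)$.

We use these classical facts about planar compact convex sets (Schneider, 2014).

- Cauchy's formula: $P(K)=\int_0^{2\pi}\sigma_K(u(\theta))\,d\theta$. Thus $P$ is monotone under inclusion and $P(K)\le\pi\operatorname{diam}K$.
- Steiner's formulas: $P(K+r\mathbb B)=P(K)+2\pi r$ and $A(K+r\mathbb B)=A(K)+rP(K)+\pi r^2$.
- The isoperimetric inequality: $4\pi A(K)\le P(K)^2$.
- The coarea formula: $A(K)-A(K_{-r})=\int_0^rP(K_{-s})\,ds\le rP(K)$.
- The distance from the centroid to a supporting line is at least a third of the width in the direction normal to that line.

The coarea formula and Fubini's theorem give

$$\Lambda(\mathcal X)=\frac12\int_0^\infty\frac{P(\mathcal X_{-r})}{r^{1/2}}\,dr=\frac14\int_0^\infty\frac{A(\mathcal X)-A(\mathcal X_{-r})}{r^{3/2}}\,dr.\tag{1}$$

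So $\Lambda$ is finite, monotone under inclusion, and homogeneous of degree $3/2$.

## 3 The CCV of Consistent Algorithms for $d=2$

In Sections 3 and 4, $\mathcal X\subset\mathbb R^2$ has nonempty interior and $\Lambda=\Lambda(\mathcal X)$. Our main result is the following.

**Theorem 5.**
$$\lim_{T\to\infty}\frac{\Gamma_T(\mathcal X)}{T^{1/3}}=\Lambda^{2/3},\qquad\lim_{\varepsilon\to0}\varepsilon^{3/2}N_\varepsilon(\mathcal X)=\Lambda.$$
*Linear constraints suffice to attain both limits.*

**Remark 1.** A nonempty $\mathcal X_{-r}$ has diameter at most $D-2r$. So (1) gives $\Lambda\le\frac{4\pi}3(D/2)^{3/2}$, with equality for a disc. The sharp asymptotic constant in a bound of the form $c\,GDT^{1/3}$ is therefore $c=\frac12(4\pi/3)^{2/3}\approx1.30$.

The unit square has $\Lambda=4\sqrt2/3\approx1.886$. The convex hull of two equal discs with the same area and perimeter has $\Lambda\approx1.920$.

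### 3.1 Bounding $\Gamma_T$ from Above

Let $K\subseteq L$ be nonempty compact convex sets and let $y\in L\setminus K$. Following Balasundaram et al. (2026a), we attach a triangle to this cut.

1. Let $q$ be the projection of $y$ onto $K$, and let $h=\|y-q\|$.
2. Let $\ell$ be the line through $q$ perpendicular to $y-q$.
3. The chord $L\cap\ell$ has length $w$, and $q$ splits it into lengths $\alpha\le\beta$.
4. Let $\triangle$ be the convex hull of $y$ and the chord. Its area is $a=hw/2$. Its *excess* is $e=\sqrt{h^2+\alpha^2}+\sqrt{h^2+\beta^2}-w$.

The next lemma is their argument, localized to a set $Y$ and with both slanted sides retained.

**Lemma 6 (One cut).** *The interior of $\triangle$ lies in $L\setminus K$. Every closed convex $Y\supseteq\triangle$ satisfies $P(L\cap Y)-P(K\cap Y)\ge e$. Moreover,*

$$e\ge\frac{2h^2}{w+h},\qquad e\ge\frac{h^2}{2\alpha+h}.\tag{2}$$

*Proof.* The closed half-plane $H$ bounded by $\ell$ and missing $y$ contains $K$. This gives the first claim.

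Let $U=L\cap Y\cap H$. Every segment from $y$ to $U$ meets the chord, so $U\cup\triangle$ is convex. Its perimeter is $P(U)+e$. The second claim follows from $K\cap Y\subseteq U$ and $U\cup\triangle\subseteq L\cap Y$.

The triangle inequality gives $e\ge\sqrt{4h^2+w^2}-w$, and clearly $e\ge\sqrt{h^2+\alpha^2}-\alpha$. Rationalizing these expressions yields (2). ∎

In a chain, we ignore rounds with $h_t=0$. For the others, take $L=S_{t-1}$, $K=S_t$ and a point $y$ attaining the gap. This defines $\triangle_t,w_t,a_t,e_t$. The triangles have disjoint interiors, so $\sum a_t\le A(S_0)$. Also $\sum e_t\le P(S_0)$.

By (2), $h_t\le e_t$ if $w_t\le h_t$, and $h_t^3\le2a_te_t$ otherwise. Hölder's inequality now recovers the earlier bounds in a form we will need:

$$\sum_th_t\le P(S_0)+\big(2A(S_0)P(S_0)T\big)^{1/3},\qquad\sum_th_t^{3/2}\le6(\operatorname{diam}S_0)^{3/2}.\tag{3}$$

**Remark 2.** For a flat triangle, $h_t^{3/2}$ is at most about $\sqrt{a_te_t}$, and $a_t/e_t$ acts as a radius of curvature. A fixed combination of area and perimeter is tight for just one value of this radius. We treat all radii together through the identity

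$$\sqrt{ae}=\frac14\int_0^\infty\frac{\min(a,re)}{r^{3/2}}\,dr.\tag{4}$$

Fix $\delta\in(0,1)$, and call round $t$ *flat* if $h_t/\delta<w_t\le\delta$. The triangle of a flat round has diameter at most $2\delta$ and area at most $\delta^2$.

**Lemma 7 (Budget at radius $r$).** *For every chain and every $r>0$,*

$$M(r):=\sum_{t\text{ flat}}\min(a_t,re_t)\le A(\mathcal X)-A(\mathcal X_{-r})+2\delta P(\mathcal X)+\delta^2.$$

*Proof.* If $\mathcal X_{-r}$ is empty, use $\sum a_t\le A(\mathcal X)$. Otherwise let $Y=\mathcal X_{-r}+r\mathbb B\subseteq\mathcal X$. Steiner's formulas give $P(Y)\ge2\pi r$ and

$$A(Y)=A(\mathcal X_{-r})+rP(Y)-\pi r^2.\tag{5}$$

A flat triangle not contained in $Y$ misses $Y_{-2\delta}$. The total area of such triangles is therefore at most $A(\mathcal X)-A(Y)+2\delta P(\mathcal X)$.

Now consider the flat triangles contained in $Y$. Let $\tau$ be the first time at which $P(S_\tau\cap Y)<2\pi r$, with $\tau=T+1$ if there is none.

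- Those with $t<\tau$ satisfy $\sum re_t\le r(P(Y)-2\pi r)$, by Lemma 6.
- The one with $t=\tau$, if any, has area at most $\delta^2$.
- Those with $t>\tau$ lie in $S_\tau\cap Y$. By the isoperimetric inequality, their total area is at most $\pi r^2$.

Add the four contributions and apply (5). ∎

**Lemma 8 (Splitting the rounds).** *For every $\gamma>0$ there is $C=C(\mathcal X,\gamma)$ such that the rounds of any chain split into sets $I$ and $J$ with*

$$\sum_{t\in I}h_t^{3/2}\le\Lambda+\gamma,\qquad\sum_{t\in J}h_t\le C.$$

*Proof.* Let $I$ be the set of flat rounds. If $w_t\le h_t/\delta$, then $e_t\ge\delta h_t$ by (2). If $w_t>\delta$, then $a_t\ge\delta h_t/2$. Hence $\sum_Jh_t\le(P(\mathcal X)+2A(\mathcal X))/\delta$.

For $t\in I$, (2) gives $h_t^3\le(1+\delta)a_te_t$. We apply (4), using $M(r)\le rP(\mathcal X)$ for $r\le\delta$ and Lemma 7 for $r>\delta$. With (1), this gives

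$$\sum_{t\in I}h_t^{3/2}\le\frac{\sqrt{1+\delta}}4\int_0^\infty\frac{M(r)}{r^{3/2}}\,dr\le\sqrt{1+\delta}\,\Big(\Lambda+\tfrac32P(\mathcal X)\sqrt\delta+\tfrac12\delta^{3/2}\Big).$$

Choose $\delta$ small enough. ∎

### 3.2 Bounding $\Gamma_T$ from Below

The following definition is used in all dimensions.

**Definition 9.** An *$\varepsilon$-ladder* of length $n$ consists of points $q_1,\dots,q_n$ and unit vectors $u_1,\dots,u_n$ such that $q_j$ and $q_j+\varepsilon u_j$ lie in $\mathcal X$, and

$$\langle q_i-q_j,u_i\rangle\ge\varepsilon\quad\text{for all }i<j.$$

Given a ladder, consider the linear constraints $G\langle x-q_j,u_j\rangle\le0$. The point $q_n$ satisfies all of them. The point $y_j=q_j+\varepsilon u_j$ satisfies the first $j-1$ and violates the $j$th by $G\varepsilon$. So a ladder produces a chain with $n$ gaps of size at least $\varepsilon$.

**Lemma 10 (Long ladders).** *As $\varepsilon\to0$, $\mathcal X$ contains an $\varepsilon$-ladder of length at least $(\Lambda-o(1))\varepsilon^{-3/2}$.*

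*Proof.* Fix $\gamma\in(0,1)$. By monotonicity and homogeneity of $\Lambda$, there is a convex polygon $\Pi\subset\operatorname{int}\mathcal X$ with no two sides parallel and $\Lambda(\Pi)\ge\Lambda-\gamma$. Let $R$ be its inradius. As no sides are parallel, $\Pi_{-R}$ is a single point $o$.

*Step 1: a shrinking family.* The sets $\Pi_{-r}+r\mathbb B$ shrink from $\Pi$ to $o+R\mathbb B$ as $r$ grows from $0$ to $R$. Continue with the discs $o+r\mathbb B$ as $r$ falls from $R$ to $0$. We call all these sets *leaves*, and order them from outermost to innermost.

The range $(0,R)$ splits into finitely many intervals on which the side normals of $\Pi_{-r}$ are constant. On such an interval, a vertex with adjacent outer unit normals $n_1,n_2$ has the form $c+rm$, where $\langle m,n_1\rangle=\langle m,n_2\rangle=-1$. Thus $\langle m,u(\theta)\rangle<-1$ whenever $u(\theta)$ is strictly between $n_1$ and $n_2$.

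We call the resulting open rectangle of pairs $(r,\theta)$ a *chart*. The discs give one more chart, $(0,R)\times(0,2\pi)$, with $c=o$ and $m=0$. On each chart put

$$q(r,\theta)=c+r(m+u(\theta)),\qquad v(\theta)=|1+\langle m,u(\theta)\rangle|>0.$$

The point $q(r,\theta)$ is the unique maximizer of $\langle\cdot,u(\theta)\rangle$ on its leaf. The maximum decreases at rate $v(\theta)$ as the leaves shrink. If $(r',\theta')$ is in the same chart and on the same or a later leaf, direct expansion gives

$$\langle q(r,\theta)-q(r',\theta'),u(\theta)\rangle=v(\theta)|r-r'|+r'\big(1-\cos(\theta-\theta')\big).\tag{6}$$

*Step 2: the total weight of the charts.* The function $p(r)=P(\Pi_{-r})$ is continuous and piecewise linear on $[0,R]$, and $p(R)=0$. By Cauchy's formula, the integral of $v$ over all directions of a leaf is the rate of perimeter loss. This rate is $-p'(r)-2\pi$ in the first phase and $2\pi$ in the second. Integrating by parts,

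$$\sum_{\text{charts}}\iint v(\theta)\sqrt r\,d\theta\,dr=-\int_0^Rp'(r)\sqrt r\,dr=\frac12\int_0^R\frac{p(r)}{\sqrt r}\,dr=\Lambda(\Pi).$$

We can therefore choose finitely many disjoint closed rectangles $Q=[r_Q,r_Q']\times[\theta_Q,\theta_Q']$ inside the charts such that, with $v_Q=\min_Qv$,

$$\sum_Qv_Q\sqrt{r_Q}\,|Q|\ge\Lambda-2\gamma.$$

We take them narrow enough that $1-\cos\phi\ge(1-\gamma)\phi^2/2$ for $|\phi|\le\theta_Q'-\theta_Q$.

*Step 3: a staggered grid.* In each $Q$, take all points of the form

$$r=r_Q+\frac{j\varepsilon}{2v_Q},\qquad\theta=\theta_Q+i\sqrt{\frac{\varepsilon}{(1-\gamma)r_Q}},\qquad i,j\in\mathbb Z,\quad i+j\text{ even}.$$

There are $(1+o(1))\sqrt{1-\gamma}\,v_Q\sqrt{r_Q}\,|Q|\,\varepsilon^{-3/2}$ of them. List the pairs $(q(r,\theta),u(\theta))$ from all rectangles in the order of their leaves, breaking ties arbitrarily. We check that this list is a ladder for small $\varepsilon$.

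For two points of one rectangle, (6) is at least $\frac\varepsilon2\big(|j-j'|+(i-i')^2\big)$. The bracket is a positive even integer, so this is at least $\varepsilon$.

Next take any $(r,\theta)\in Q$ and $(r',\theta')\in Q'\ne Q$, with the second on the same or a later leaf. Then $\langle q(r,\theta)-q(r',\theta'),u(\theta)\rangle>0$. On a later leaf, this holds because the support value in direction $u(\theta)$ has strictly decreased. On the same leaf, the two points are distinct because the leaf is smooth, and the maximizer is unique. These parameter pairs form a compact set, so the inner product has a positive lower bound independent of $\varepsilon$.

Finally, $\Pi+\varepsilon\mathbb B\subseteq\mathcal X$ for small $\varepsilon$. Letting $\gamma\to0$ proves the lemma. ∎

### 3.3 Completing the Proof of Theorem 5

*Proof.* For every $\gamma>0$, Lemma 8 and Hölder's inequality give

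$$\Gamma_T\le(\Lambda+\gamma)^{2/3}T^{1/3}+C,\qquad N_\varepsilon\le(\Lambda+\gamma)\varepsilon^{-3/2}+C/\varepsilon.$$

Lemma 10 gives the matching lower bound on $N_\varepsilon$. For $\varepsilon=(1-\gamma)(\Lambda/T)^{2/3}$ and large $T$, it also gives a ladder of length $T$. Hence $\Gamma_T\ge(1-\gamma)\Lambda^{2/3}T^{1/3}$. ∎

## 4 Algorithm for Trading Regret against CCV

A *filter* receives an arbitrary proposal $z_t\in S_{t-1}$, plays $x_t\in\mathcal X$, and then observes $g_t$. It has *budget* $B$ if $\sum_t\|x_t-z_t\|\le B$ on every input. Such a filter adds at most $GB$ to the regret of the proposals, against any benchmark.

Let $\mathrm{CCV}^\star(T,B)$ be the infimum of the worst-case CCV over filters with budget $B$. Put $b=B/T$ and, with $n$ ranging over real numbers,

$$\Psi=\max_{0\le n\le T}\big(\Lambda^{2/3}n^{1/3}-bn\big)=\begin{cases}\Lambda^{2/3}T^{1/3}-B,&3B\le\Lambda^{2/3}T^{1/3},\\[2pt]\dfrac{2\Lambda}{3\sqrt3}\sqrt{T/B},&\text{otherwise.}\end{cases}$$

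**Theorem 11.** *If $T\to\infty$ and $0\le B=o(T)$, then $\mathrm{CCV}^\star(T,B)=(1+o(1))\,G\Psi$.*

The upper bound is achieved by the following filter as $\gamma\to0$.

> **Algorithm 1: Filter for COCO**
>
> **Input:** $b\le D$ and $\gamma\in(0,1)$. Set $\lambda=b/D$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $z_t\in S_{t-1}$.
> 2. If some $x$ satisfies $\|x-z_t\|\le b$ and $x+(1-\gamma)b\,\mathbb B\subseteq S_{t-1}$, play $x_t=x$. Call the round *regular*.
> 3. Otherwise play $x_t=(1-\lambda)z_t+\lambda c_t$, where $c_t$ is the centroid of $S_{t-1}$. Call the round *irregular*.
> 4. Observe $g_t$ and form $S_t$.

Each action lies in $S_{t-1}$ and within distance $b$ of the proposal, so the budget is respected.

**Remark 3.** Let OGD+Projection supply the proposals, and take $B=D\sqrt T$ and $\gamma$ small. The regret remains $O(GD\sqrt T)$. By Theorem 11 and Remark 1, the CCV is at most $0.58\,GDT^{1/4}$ for large $T$.

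### 4.1 Bounding the CCV of a Filter

Write $p_t=\operatorname{dist}(x_t,S_t)$, so that $\mathrm{CCV}_{[1:T]}\le G\sum_tp_t$. Suppose $p_t>0$. Let $q$ be the projection of $x_t$ onto $S_t$, and let $u=(x_t-q)/p_t$. For $s\ge0$, the point $x_t+su$ also projects to $q$. In a regular round, this point lies in $S_{t-1}$ for $s=(1-\gamma)b$. Hence

$$p_t\le\big(h_t-(1-\gamma)b\big)^+\quad\text{in regular rounds.}\tag{7}$$

We split the irregular rounds using an area threshold $\kappa\in(0,1)$.

**Lemma 12 (Large area).** *The irregular rounds with $A(S_{t-1})\ge\kappa$ satisfy $\sum p_t\le C(D,\gamma,\kappa)$.*

*Proof.* Consider such a round with $p_t>0$. Every width of $S_{t-1}$ is at least $\kappa/D$. So $c_t+\rho\mathbb B\subseteq S_{t-1}$ for $\rho=\kappa/(3D)$, and $x_t+\lambda\rho\mathbb B\subseteq S_{t-1}$ by convexity. Apply Lemma 6 with apex $y=x_t+\lambda\rho u$. Its height is $h=p_t+\lambda\rho\ge(p_t+b)\rho/D$.

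We claim that $\alpha\le2D(p_t+b)/(\gamma\rho)$. Suppose not. The set $S_{t-1}$ contains the segment of $\ell$ of length $2\alpha$ centred at $q$, and a point at distance at least $\rho$ from $\ell$. The triangle they span has base angles with sine at least $\rho/D$. Since $\tan(\phi/2)\ge\frac12\sin\phi$, it contains a disc of radius $R=\alpha\rho/(2D)$ tangent to $\ell$ at $q$.

By supposition, $p_t+b<\gamma R$. So the centre of this disc is within $(1+\gamma)R$ of $z_t$. Shrink the disc towards $z_t$ by the factor $b/((1+\gamma)R)<1$. The result lies in $S_{t-1}$, has its centre within $b$ of $z_t$, and has radius $b/(1+\gamma)\ge(1-\gamma)b$. The round is then regular, a contradiction.

Thus $\alpha\le2D^2h/(\gamma\rho^2)$, and Lemma 6 gives

$$p_t\le h\le\Big(1+\frac{4D^2}{\gamma\rho^2}\Big)\big(P(S_{t-1})-P(S_t)\big).$$

Summing over $t$ finishes the proof. ∎

The proof of the next lemma is deferred to Appendix A.

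**Lemma 13 (Small area).** *The irregular rounds with $A(S_{t-1})<\kappa$ satisfy*
$$\sum p_t\le P(\mathcal X)+C(D)\,\kappa^{1/4}\min(T^{1/3},b^{-1/2}).$$

The lower bound applies to every filter.

**Lemma 14 (Waiting adversary).** *If $\mathcal X$ contains an $\varepsilon$-ladder of length $n\le T$, then $\mathrm{CCV}^\star(T,B)\ge Gn(\varepsilon-b)$.*

*Proof.* When $j-1$ constraints of the ladder have been revealed, the adversary proposes $z_t=y_j$ and observes $s_t=\|x_t-y_j\|$. It reveals the $j$th constraint if $s_t\le b$. It also does so if the number of remaining rounds equals the number of unrevealed constraints. Otherwise, and after the ladder is exhausted, it uses $g_t\equiv0$.

Each of the $n$ revealing rounds has violation at least $G(\varepsilon-s_t)$. It suffices to show that $\sum s_t\le nb$ over these rounds. This is clear if the second rule is never needed. If it is needed, the ladder ends in round $T$, and each of the other $T-n$ rounds has $s_t>b$. At most $B-(T-n)b=nb$ of the budget is then left for the revealing rounds. ∎

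### 4.2 Completing the Proof of Theorem 11

*Proof.* The maximum defining $\Psi$ is attained at $n_*=\min(T,\Lambda(3b)^{-3/2})$, which tends to infinity. Also $\Psi\ge\frac23\Lambda^{2/3}n_*^{1/3}$. So $\Psi\to\infty$ and $\min(T^{1/3},b^{-1/2})=O(\Psi)$.

For the lower bound, take $n=\lfloor n_*\rfloor$ and $\varepsilon=(1-\gamma)(\Lambda/n)^{2/3}$. Lemmas 10 and 14 give $\mathrm{CCV}^\star\ge(1-\frac32\gamma-o(1))G\Psi$.

For the upper bound, apply Lemma 8 to the chain $(S_t)$. Let $n$ count the rounds of $I$ with $h_t>(1-\gamma)b$. By (7) and Hölder's inequality, the regular rounds contribute at most

$$C+(\Lambda+\gamma)^{2/3}n^{1/3}-(1-\gamma)bn\le C+\frac{1+\gamma/\Lambda}{\sqrt{1-\gamma}}\,\Psi$$

to $\sum p_t$. The last step uses two properties of the explicit formula: $\Psi/\Lambda$ is nonincreasing in $\Lambda$, and $\Psi\sqrt b$ is nondecreasing in $b$.

By Lemmas 12 and 13, the irregular rounds contribute a constant independent of $T$, plus $O(\kappa^{1/4}\Psi)$. Let $T\to\infty$, and then $\gamma,\kappa\to0$. ∎

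**Remark 4.** Suppose $f_t$ is announced before the move, and the learner must guarantee
$$\sum_t\Big(f_t(x_t)-\min_{S_{t-1}}f_t\Big)^+\le GB.$$
Then $(1+o(1))G\Psi$ is the minimax CCV over *all* algorithms. For the upper bound, filter the proposals $z_t\in\arg\min_{S_{t-1}}f_t$. For the lower bound, repeat Lemma 14 with $f_t=-G\langle\cdot,u_j\rangle$, taking $Gs_t$ to be the $t$th summand above.

## 5 The CCV of Consistent Algorithms in Any Dimension

Let $V_k$ denote the $k$th intrinsic volume. It is monotone under inclusion. In particular, $V_d$ is volume, and $V_1(K)$ is a constant multiple of the spherical average of $\sigma_K$. In this section, $\lesssim$ and $\asymp$ hide factors that depend only on $d$.

**Theorem 15.** *For all $d\ge2$, all $T\ge1$ and every nonempty compact convex $\mathcal X\subset\mathbb R^d$,*

$$\Gamma_T(\mathcal X)\asymp\max_{1\le k\le d}\big(V_1(\mathcal X)V_k(\mathcal X)\big)^{\frac1{k+1}}\,T^{\frac{k-1}{k+1}}.$$

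We use the following lower bound on the volume product (Bourgain and Milman, 1987). If a convex body $Q\subset\mathbb R^{d-1}$ has $0$ in its interior and $Q^\circ$ is its polar, then $|Q||Q^\circ|\gtrsim1$.

**Lemma 16 (Mean width and volume decrease).** *For every chain and every $\varepsilon>0$,*

$$\#\{t:h_t\ge\varepsilon\}\lesssim\varepsilon^{-(d+1)/2}\sqrt{V_1(\mathcal X+\varepsilon\mathbb B)\,V_d(\mathcal X+\varepsilon\mathbb B)}.$$

*Proof.* Suppose $h_t\ge\varepsilon$, and put $L=S_{t-1}+\varepsilon\mathbb B$ and $K=S_t+\varepsilon\mathbb B$. Place the origin at a point attaining the gap. Let $u$ be the unit vector pointing from its projection on $S_t$ to the origin. Then $\varepsilon\mathbb B\subseteq L$ and $K\subseteq\{\langle\cdot,u\rangle\le0\}$.

Let $Q=L\cap u^\perp$. The cone over $Q$ with apex $\varepsilon u$ shows that $V_d(L)-V_d(K)\ge\varepsilon|Q|/d$.

Let $\xi\in\frac\varepsilon2Q^\circ$, where the polar is taken in $u^\perp$. Since $Q$ contains the ball of radius $\varepsilon$ in $u^\perp$, we have $\|\xi\|\le\frac12$. Every $y\in K$ can be written as $\varepsilon u+s(q-\varepsilon u)$ with $q\in Q$ and $s\ge1$. Hence

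$$\langle y-\varepsilon u,u+\xi\rangle=s(\langle q,\xi\rangle-\varepsilon)\le-\varepsilon/2.$$

So $\sigma_L-\sigma_K\ge\varepsilon/3$ on a set of unit vectors of measure $\gtrsim\varepsilon^{d-1}|Q^\circ|$. This gives $V_1(L)-V_1(K)\gtrsim\varepsilon^d|Q^\circ|$.

The product of the two decreases is thus $\gtrsim\varepsilon^{d+1}$. Take square roots, sum over $t$, and apply Cauchy–Schwarz. ∎

### 5.1 Completing the Proof of Theorem 15

*Proof.* By John's theorem, after a rigid motion $\mathcal X$ contains a box $\prod_i[-r_i,r_i]$ and lies in its dilate by a factor depending only on $d$. Order the sides so that $r_1\ge\dots\ge r_d\ge0$. We may assume $r_1>0$. Then $V_k(\mathcal X)\asymp r_1\cdots r_k$. Put

$$\varepsilon_k=\big(r_1\cdot(r_1\cdots r_k)/T^2\big)^{1/(k+1)}.$$

We must show that $\Gamma_T\asymp T\max_k\varepsilon_k$.

*Upper bound.* For some $C=C(d)$, the set $\mathcal X$ lies within $Cr_2/2$ of the first axis. So $(h_t-Cr_2)^+$ is at most the loss in length of the projection onto that axis in round $t$. It follows that $\sum_t(h_t-Cr_2)^+\lesssim r_1=T\varepsilon_1$.

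For $\varepsilon\le Cr_2$, we have $V_1(\mathcal X+\varepsilon\mathbb B)\lesssim r_1$ and $V_d(\mathcal X+\varepsilon\mathbb B)\lesssim\sum_{k=2}^dr_1\cdots r_k\,\varepsilon^{d-k}$. Lemma 16 then gives

$$\sum_t\min(h_t,Cr_2)=\int_0^{Cr_2}\#\{t:h_t\ge\varepsilon\}\,d\varepsilon\lesssim T\sum_{k=2}^d\int_0^\infty\min\Big(1,\big(\tfrac{\varepsilon_k}{\varepsilon}\big)^{\frac{k+1}2}\Big)\,d\varepsilon\lesssim T\max_k\varepsilon_k.$$

*Lower bound.* Let $k$ maximize $\varepsilon_k$, and set $\varepsilon=\varepsilon_k$. Then $\varepsilon\le r_k$. This is clear for $k=1$, and for $k\ge2$ it follows from $\varepsilon_k^{k+1}=\varepsilon_{k-1}^kr_k$.

Consider the integer vectors with $0\le n_1\le r_1/\varepsilon$ and $0\le n_i\le\sqrt{r_i/\varepsilon}$ for $2\le i\le k$. There are at least $(r_1/\varepsilon)\prod_{i=2}^k\sqrt{r_i/\varepsilon}=T$ of them. To each, attach

$$q=\frac1{2d}\Big(\varepsilon n_1-\varepsilon\sum_{i=2}^kn_i^2,\ n_2\sqrt{\varepsilon r_2},\dots,n_k\sqrt{\varepsilon r_k}\Big),\qquad\nu=\Big(1,\ 2n_2\sqrt{\tfrac{\varepsilon}{r_2}},\dots,2n_k\sqrt{\tfrac{\varepsilon}{r_k}}\Big),$$

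both padded with zeros. Then $q$ lies in the box scaled by $1/2$, and $\|\nu\|\le2\sqrt d$.

List the vectors in nonincreasing order of $n_1$. If $n$ precedes $n'$, then

$$\langle q-q',\nu\rangle=\frac\varepsilon{2d}\Big(n_1-n_1'+\sum_{i=2}^k(n_i-n_i')^2\Big)\ge\frac\varepsilon{2d}.$$

Put $\varepsilon'=\varepsilon/(4d^{3/2})$. Since $\varepsilon'\le r_k/2$, each point $q+\varepsilon'\nu/\|\nu\|$ lies in the box. So the pairs $(q,\nu/\|\nu\|)$ form an $\varepsilon'$-ladder, and $\Gamma_T\ge T\varepsilon'$. ∎

## 6 Conclusions

In the plane, the worst-case violation of consistent algorithms is governed by $\frac12\int_{\mathcal X}\operatorname{dist}(x,\partial\mathcal X)^{-1/2}dx$. The same number gives the length of the longest $\varepsilon$-separated chain of convex subsets, and the best violation attainable by correcting the actions.

For $d\ge3$, Theorem 15 shows that no choice of geometric potentials can give CCV $o(\sqrt T)$ from consistency alone. A proof of such a bound must use more about how the algorithm chooses its actions.

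The leading constant for $d\ge3$ remains open, even for a ball. In the plane, a staggered grid of cuts asymptotically attains the one-cut inequality. We do not know the densest pattern of cuts in higher dimensions.

## Appendix A: Proof of Lemma 13

*Proof.* Start the chain at its first set of area less than $\kappa$. Since $p_t\le h_t$, the bound involving $T^{1/3}$ follows from (3).

We turn to the bound involving $b^{-1/2}$. The rounds with $w_t\le h_t$ contribute at most $P(\mathcal X)$. Consider any other irregular round with $p_t>0$. It has $h_t^3\le2a_te_t$ and $A_{t-1}:=A(S_{t-1})>0$.

With $u$ as in Section 4.1, let $W_t$ be the width of $S_{t-1}$ in direction $u$. Define the relative depth of the cut by

$$\mu_t=\frac{\sigma_{S_{t-1}}(u)-\sigma_{S_t}(u)}{W_t}.$$

We have $\sigma_{S_t}(u)=\langle x_t,u\rangle-p_t$. The centroid property gives $\sigma_{S_{t-1}}(u)\ge\langle x_t,u\rangle+\lambda W_t/3$. Hence

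$$\mu_t\ge\lambda/3,\qquad p_t\le\mu_tW_t\le h_t.$$

*Case 1: $W_t\ge\sqrt{A_{t-1}}$.* Here $h_t\ge\lambda\sqrt{A_{t-1}}/3$, so

$$h_t^2\le\frac{2a_te_t}{h_t}\le\frac{6a_te_t}{\lambda\sqrt{A_{t-1}}}.$$

Also $\sum_ta_t/\sqrt{A_{t-1}}\le\int_0^\kappa s^{-1/2}ds=2\sqrt\kappa$. By Cauchy–Schwarz, these rounds contribute at most $\big(12P(\mathcal X)\sqrt\kappa/\lambda\big)^{1/2}$.

*Case 2: $W_t<\sqrt{A_{t-1}}$.* For $s=2^{-j}\sqrt\kappa$ with $j\ge0$, group together the rounds with $s^2/4\le A_{t-1}<s^2$. By John's theorem, some area-preserving linear map sends the first set $S_{t-1}$ of the group to a set of diameter at most $C_0s$, where $C_0$ is an absolute constant.

The image of each $S_{t-1}$ in the group then has all widths at least $s/(4C_0)$. Linear maps preserve relative depths, so the gap of round $t$ in the image chain is at least $\mu_ts/(4C_0)$. The second inequality in (3) now gives $\sum\mu_t^{3/2}=O(1)$ over the group.

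Since $\mu_t\ge\lambda/3$ and $W_t<s$, the group contributes $\sum p_t\le s\sum\mu_t=O(s/\sqrt\lambda)$. Summing over $j$ gives $O(\sqrt{\kappa/\lambda})$.

As $\lambda=b/D$ and $\kappa<1$, the two cases together contribute at most $C(D)\,\kappa^{1/4}b^{-1/2}$. ∎
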